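# Estimating Diffusion Networks by Cascade Reweighting: Linear Sample Complexity & Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contagion leaves behind infection times, but not the edges along which it travelled. How many such *cascades* determine the $d$ parents of a node among $p$ candidates? Daneshmand, Gomez-Rodriguez, Song and Schölkopf (2014) showed that $O(d^3\log p)$ suffice in the continuous-time model, under dependency, incoherence, Lipschitz and boundedness conditions.

We reduce this to $O(d\log p)$, with no Lipschitz condition and only a one-sided incoherence condition on the population Hessian. Our estimator solves a short sequence of $\ell_1$-regularized likelihood problems, reweighting the cascades so that the Taylor remainder caused by the penalty cancels. Our bound is explicit in all model parameters, and it is optimal up to a constant factor on every well-conditioned instance. We also show that some dependence on conditioning is unavoidable.

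## 1 Introduction

When a disease or a news item spreads, we can often record when each individual was reached, but rarely by whom. Network inference reconstructs the edges from such records. Daneshmand et al. (2014), henceforth DGSS, proved that $\ell_1$-regularized maximum likelihood finds the parents of a node from $O(d^3\log p)$ cascades if the population Hessian is incoherent, and from $O(d^2\log p)$ if the sample Hessian is. Neither bound matches the $d\log p$ scaling of sparse linear regression.

**Overview of results.** We obtain the linear scaling from population conditions alone (Theorem 2 and Corollary 3). Bounds of this kind conventionally treat the constants in the conditions as fixed. However, if transmission rates are of order one, the smallest Hessian eigenvalue is necessarily $O(1/d)$. We therefore also compare the bounds on *balanced* instances, where it has exactly this order (Section 4). Below, $\chi$ is a condition number.

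| | Constants fixed | Balanced | Balanced, $\chi=O(1)$ |
|---|---|---|---|
| Guarantee of DGSS | $d^3\log p$ | $d^6\log p$ or worse | $d^6\log p$ or worse |
| This paper | $d\log p$ | $d^2\log p$ | $d\log p$ |
| Lower bound (Theorem 8) | | $d^{3/2-\zeta}$, any $\zeta>0$ | $d\log(p/d)$ |

We also show that a suitable source distribution and observation window make any network incoherent. This answers a question of DGSS when the edges share a transmission family.

**Related work.** The journal version of DGSS (Gomez-Rodriguez et al., 2016) retains the cubic bound. Netrapalli and Sanghavi (2012) obtain a quadratic bound in discrete time under correlation decay. Abrahao et al. (2013) need no incoherence for bounded-degree graphs, but their bound grows as the ninth power of the degree.

Pouget-Abadie and Horel (2015) obtain $O(d\log p)$ measurements in discrete time from a restricted eigenvalue condition on the sample Hessian. Their population versions cost another factor of $d$ or additional logarithms. Park and Honorio (2016) prove lower bounds of order $d\log(p/d)$ and ask for a continuous-time algorithm of that order. We provide one for well-conditioned balanced instances.

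For general $\ell_1$-regularized $M$-estimators, Li et al. (2015) require order $d^2\log p$ samples even under sample incoherence, because of the Taylor remainder. Loh and Wainwright (2017) use nonconvex penalties and assume restricted strong convexity, which incoherence does not imply.

Our proof builds on the primal-dual witness method (Wainwright, 2009; Ravikumar et al., 2010) and on algorithmic stability (Bousquet and Elisseeff, 2002). Combining two penalty levels is a form of Richardson extrapolation; see Bach (2021). To our knowledge, the reweighting scheme is new.

## 2 Continuous-Time Diffusion Model

We use the model of Gomez-Rodriguez et al. (2011).

### 2.1 Cascade generative process

A cascade on a directed network with $N$ nodes starts at time zero from a random source. We also allow a random set of sources. Each edge $j\to i$ has an independent delay with hazard $H(s;\alpha_{ji})$, and a node is infected by the first transmission to reach it. We observe the infection times $t_j$ in a finite window $[0,T]$. Cascades are independent and identically distributed.

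DGSS take the hazard to be concave and the survival function to be log-concave in $\alpha$. The cumulative hazard is then both concave and convex in $\alpha$, and it vanishes at $\alpha=0$, which encodes a missing edge. Their family is therefore
$$H(s;\alpha)=\alpha\,\phi(s).$$
Here $\phi\ge0$ is known and integrable on $[0,T]$. Exponential, Rayleigh and power-law delays have this form.

### 2.2 Likelihood of a cascade

Fix a node $i$ and $p\ge2$ candidates that include its parents. Let $\alpha^*\in\mathbb R_+^p$ be the incoming rates, with support $S$ of size $d\ge1$. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme rates on $S$. Define
$$\Phi_j(t)=\phi(t-t_j)\mathbb 1\{t_j<t\le t_i\},\qquad h(t)=\alpha^*\cdot\Phi(t),\qquad Y=\int_0^T\Phi(t)\,dt.$$
Call a cascade *active* if $0<t_i\le T$. Since $h$ is the infection intensity of $i$, every nonnegative predictable process $f$ satisfies
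$$\mathbb E\big[f(t_i)\mathbb 1\{\text{active}\}\big]=\mathbb E\int_0^Tf(t)h(t)\,dt.\tag{1}$$

The negative log-likelihood at $\alpha$ is $Y\cdot\alpha-\log(\Phi(t_i)\cdot\alpha)$, where the logarithm appears only for active cascades. Put $X(t)=\Phi(t)/h(t)$ if $h(t)>0$, and $X(t)=0$ otherwise. The *hazard vector* is $X=X(t_i)$ for active cascades and $X=0$ for the others. Thus $X\ge0$, and $X\cdot\alpha^*=1$ on active cascades. The population Hessian is $\mathcal Q^*=\mathbb EXX^\top$, and we write $Q=\mathcal Q^*_{SS}$.

## 3 Network Inference Problem

Our goal is to recover $S$. Suppose that an $\ell_1$ penalty multiplies the fitted hazard of a cascade by $1-z$. The gradient of the likelihood then involves $1/(1-z)=1+z+z^2+\cdots$, and incoherence controls only the linear term. Giving that cascade the weight $1-z^2$ removes all higher terms, since
$$\frac{1-z^2}{1-z}=1+z.$$
We learn the unknown $z$ by comparing fits at two penalty levels.

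Take $2n$ cascades. Let $\bar Y$ be the average of $Y$ over the last $n$. Let $\mathcal A$ be the set of active cascades among the first $n$, and write $\Phi^c=\Phi^c(t_i^c)$. For $l=1,2$, define
$$F_l(\beta;z)=\bar Y\cdot\beta-\frac1n\sum_{c\in\mathcal A}(1-l^2z_c^2)\log(\Phi^c\cdot\beta)+l\lambda\sum_j\beta_j,\qquad\beta\ge0.$$

**Algorithm 1 (Cascade reweighting).** Start from $z=0$ and repeat the following $K=\lceil3\log_2n\rceil$ times.

1. For $l=1,2$, compute a minimizer $\beta^l$ of $F_l(\cdot\,;z)$.
2. For $c\in\mathcal A$, let $\theta_c$ be $(\Phi^c\cdot\beta^2)/(\Phi^c\cdot\beta^1)$, clipped to $[0.995,1.005]$.
3. Set $z_c=(1-\theta_c)/(2-\theta_c)$.

Return $\hat\alpha=2\beta^1-\beta^2$.

Since $|z_c|\le1/199$, every weight lies in $[7/8,1]$, and each program is convex and coercive. The soft-thresholding method of DGSS applies with a weighted gradient. As they do, we analyze exact minimizers.

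## 4 Recovery Conditions

*What must the cascades satisfy?* For $j\notin S$, regress $X_j$ on the parents:
$$A_j=Q^{-1}\mathcal Q^*_{Sj},\qquad R_j=X_j-A_j\cdot X_S.$$
Then $\mathbb E[R_jX_S]=0$. For $j\in S$, set $R_j=X_j$.

**Condition A (Dependency).** The smallest eigenvalue $C_{\min}$ of $Q$ is positive.

**Condition B (One-sided incoherence).** There is $\varepsilon\in(0,1]$ such that $A_j\cdot\mathbf 1\le1-\varepsilon$ for all $j\notin S$.

**Condition C (Boundedness).** Almost surely, $\|X_S\|_1$, $\|X\|_\infty$ and $\|R\|_\infty$ are at most $k$.

Let $|||\cdot|||_\infty$ denote the maximum absolute row sum, and define
$$m=\max_j\mathbb E|R_j|,\quad\kappa=|||Q^{-1}|||_\infty,\quad a=\min\{\alpha_{\min},1/k\},\quad\chi=\frac{\kappa m}a,\quad L=\frac{k^2}{C_{\min}}.$$
For $j\in S$ we have $C_{\min}\le Q_{jj}\le km$. Also, $X_S^\top Q^{-1}X_S$ has mean $d$ and is at most $L$. Together with the usual norm comparisons, this gives
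$$d\le L,\qquad k\le mL,\qquad\frac1{C_{\min}}\le\kappa\le\frac{\sqrt d}{C_{\min}},\qquad1\le\kappa mk\le\chi.\tag{2}$$

**Remarks on the earlier conditions.** Condition B is a one-sided form of the irrepresentable condition of Zhao and Yu (2006). DGSS assume the stronger bound $\|A_j\|_1\le1-\varepsilon$, and also $\|X\|_\infty\le k_4$. Since $\|X_S\|_1\le1/\alpha_{\min}$ always holds, their assumptions give Condition C with $k=\max\{2k_4,1/\alpha_{\min}\}$. Moreover, $\mathbb EX=\mathcal Q^*\alpha^*$ implies $\mathbb EX_j=A_j\cdot\mathbb EX_S$ for $j\notin S$. Hence
$$m\le2\max_{j\in S}\mathbb EX_j\quad\text{whenever all }\|A_j\|_1\le1.\tag{3}$$
For exponential delays, one can always take $k_4=1/\alpha_{\min}$.

**Remarks on scaling.** By (2), $C_{\min}\le k^2/d$. We call a family of instances *balanced* if $k$, $1/a$ and $1/\varepsilon$ are bounded and $C_{\min}\asymp m\asymp1/d$. On balanced instances, $1\le\chi=O(\sqrt d)$.

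**Remarks on the sampling process.** DGSS ask whether some source distribution and window always yield incoherence. The next result, proved in Appendix A, gives an explicit choice. It uses the observation behind First-Edge (Abrahao et al., 2013) that the first transmission is unambiguous.

**Proposition 1.** *Let $\Sigma$ bound the total incoming rate and the total outgoing rate of every node. Draw one source uniformly, and choose $T$ so that $\Psi=\int_0^T\phi$ satisfies $0<\Sigma\Psi\le\alpha_{\min}/(20\alpha_{\max})$. Then Condition A holds, $\|A_j\|_1\le1/5$ for all $j\notin S$, and $\kappa m\le3\alpha_{\max}$.*

For exponential delays this gives $\chi\le6\alpha_{\max}/\alpha_{\min}$ on every network. Such short cascades seldom reach a given node, so $C_{\min}$ then carries a factor $1/N$.

## 5 Sample Complexity

*How many cascades does reweighting require?*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume Conditions A–C, let $\delta\in(0,1)$, and put $\tau=\log(20p/\delta)$. Suppose that*
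$$C_0\,\frac{km}{\varepsilon}\sqrt{\frac{\tau}{nC_{\min}}}\ \le\ \lambda\ \le\ \frac a{1000\,\kappa}.\tag{4}$$
*Such a $\lambda$ exists as soon as*
$$n\ \ge\ (1000C_0)^2\,\frac{\chi^2k^2}{\varepsilon^2C_{\min}}\,\log\frac{20p}\delta.\tag{5}$$
*Then, with probability at least $1-\delta$:*

1. *Both programs in the last round of Algorithm 1 have unique solutions.*
2. *The output has $\hat\alpha_j>0$ for $j\in S$ and $\hat\alpha_j=0$ for $j\notin S$.*
3. $\|\hat\alpha-\alpha^*\|_\infty\le26\sqrt{\tau/(nC_{\min})}$.

Substituting (2) and (3) into (5) gives the direct improvement of the main theorem of DGSS.

**Corollary 3.** *Assume the population dependency and incoherence conditions of DGSS and $\|X\|_\infty\le k_4$. Let $\bar k=\max\{k_4,1/\alpha_{\min}\}$. For an absolute constant $C$ and $\lambda$ as in (4), the conclusions of Theorem 2 hold when*
$$n\ge\frac{C\bar k^6}{\varepsilon^2C_{\min}^3}\;d\,\log\frac{20p}\delta.$$

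**Remarks.** A union bound, with $\delta/N$ in place of $\delta$, recovers the whole network.

On balanced instances, (5) is $O(\chi^2d\log(p/\delta))$. For comparison, the Taylor remainder lemma of DGSS and their choice of penalty require $n\gtrsim k_1^4k_3^2C_{\min}^{-4}d^2\log p$. Here $k_1$ is the Lipschitz constant of the hazard vector and $k_3$ bounds the score. The hazard vector has Jacobian $-XX^\top$, so $k_1\ge\operatorname{ess\,sup}\|X\|_2^2\ge dC_{\min}$. The score of a parent has variance $Q_{jj}$ and absolute mean at most $2m$, so $k_3\ge C_{\min}/(2m)$. This gives the entries $d^6\log p$ in the table.

### 5.1 Outline of Analysis

We construct a fixed point of Algorithm 1 with support $S$ and show that the iteration contracts to it.

Write $\mathbb E_n$ for the average over the first $n$ cascades. The letter $C$ denotes absolute constants that do not depend on $C_0$, and we take $C_0$ sufficiently large. With $\rho=\sqrt{L\tau/n}$ and $r=2\kappa\lambda k$, (2) and (4) give
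$$m\rho\le\frac{\varepsilon\lambda}{C_0},\qquad\rho\le\chi\rho\le\frac1{1000C_0},\qquad\frac\rho k\le\chi\rho\,a,\qquad r\le\frac1{500}.\tag{6}$$

Call a linear function $\eta=g\cdot X$ *$(w,\mu)$-regular*, where $0<w\le\mu$, if
$$|\eta|\le wL,\qquad\mathbb E\eta^2\le w^2L,\qquad\mathbb E|\eta|\le\mu.$$
By (2), each coordinate of $Q^{-1}X_S$ is $(1/k,\kappa m)$-regular, and each $R_j$ is $(m,m)$-regular.

Let $Y^\circ=\int_0^TX(t)h(t)\,dt$. Then $Y^\circ\le Y$, with equality on $S$. Put $W=\bar Y^\circ-\mathbb E_nX$. The first lemma bounds this noise term (Appendix B).

**Lemma 4.** *If $g\cdot X$ is $(w,\mu)$-regular, then $|g\cdot W|\le18w\rho$ with probability at least $1-4e^{-\tau}$.*

Next define two vectors in $\mathbb R^S$, breaking ties by minimum Euclidean norm:
$$u=\operatorname*{argmin}_{\|u\|_\infty\le20\rho/k}\big\{\bar Y_S\cdot u-\mathbb E_n\log(1+X_S\cdot u)\big\},\qquad x=X_S\cdot u,$$
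$$v=\operatorname*{argmin}_{\|v\|_\infty\le2\kappa\lambda}\Big\{\tfrac12\,\mathbb E_n\frac{(X_S\cdot v)^2}{(1+x)^2}-\lambda\mathbf 1\cdot v\Big\},\qquad y=X_S\cdot v.$$
By construction, $|x|\le20\rho\le0.1$ and $|y|\le r$.

These vectors depend on the sample. Bounding the sample Hessian uniformly over their possible values would introduce extra dependence on $d$. We use instead that a single cascade barely moves them (Appendix C).

**Lemma 5.** *Let $(\vartheta,s)$ be $(u,20\rho)$ or $(v/r,1)$, and let $\eta$ be $(w,\mu)$-regular. With probability at least $1-4e^{-\tau}$,*
$$\big|(\mathbb E_n-\mathbb E)[\eta X_S]\cdot\vartheta\big|\le C\big(\mu\rho^2+\rho\sqrt{s\mu w}\big).$$

Extend $u$ and $v$ by zero outside $S$. Our witness is
$$\tilde\beta^l=\alpha^*+u-lv,\qquad\tilde z_c=\frac{y_c}{1+x_c}.$$
By (4) and (6), $\tilde\beta^l\ge a/2$ on $S$ and $|\tilde z_c|\le1/450$. On active cascades,
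$$X^c\cdot\tilde\beta^l=(1+x_c)(1-l\tilde z_c)\in[0.8,1.2].\tag{7}$$
The last two lemmas are proved in Appendices D and E.

**Lemma 6.** *With probability at least $1-\delta$, we have $\mathbb E_nX_SX_S^\top\succeq Q/4$ and, for $l=1,2$,*
$$\nabla_SF_l(\tilde\beta^l;\tilde z)=0,\qquad\nabla_jF_l(\tilde\beta^l;\tilde z)\ge\varepsilon\lambda/2\quad(j\notin S).$$
*In particular, $\tilde\beta^l$ minimizes $F_l(\cdot\,;\tilde z)$.*

**Lemma 7.** *On the event of Lemma 6, consider a round that starts from $z$ and produces $\beta^1$, $\beta^2$ and $z^+$. Put $q^l_c=(X^c\cdot\beta^l)/(X^c\cdot\tilde\beta^l)$ and $s^l_c=\min\{|q^l_c-1|,1/2\}$. Then*
$$\|s^l\|_2\le\tfrac{4l^2}{199}\|z-\tilde z\|_2,\qquad\|z^+-\tilde z\|_2\le\tfrac12\|z-\tilde z\|_2.$$

**Proof of Theorem 2.** Work on the event of Lemma 6. By Lemma 7, the last round starts with
$$\|z-\tilde z\|_2\le2^{1-K}\sqrt n/450\le n^{-2}/225.$$
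In that round, each weight is within $n^{-2}/10$ of its value at $\tilde z$, and $|q_c^l-1|\le n^{-2}/10$. By (7),
$$|X^c\cdot(\beta^l-\tilde\beta^l)|\le n^{-2},\qquad\|\nabla F_l(\beta^l;z)-\nabla F_l(\tilde\beta^l;\tilde z)\|_\infty\le kn^{-2}.$$

By (2) and (6), $\varepsilon\lambda/2\ge m\rho^2\ge k/n>kn^{-2}$. The gradient at $\beta^l$ is therefore strictly positive outside $S$, which forces $\beta^l_{S^c}=0$. This holds for every minimizer, and $F_l$ is strictly convex on $\mathbb R^S$, so the minimizer is unique.

The lower bound on $\mathbb E_nX_SX_S^\top$ now gives $\|\beta^l-\tilde\beta^l\|_2\le2n^{-2}/\sqrt{C_{\min}}\le2\rho/k$. Since $2\tilde\beta^1-\tilde\beta^2=\alpha^*+u$,
$$\|\hat\alpha-\alpha^*\|_\infty\le26\rho/k<a.$$
All three claims follow. ∎

## 6 Lower Bounds

*Could another estimator do with fewer cascades?* In this section $n$ is the total number of cascades and $\delta<1/2$. The proof is in Appendix F.

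**Theorem 8.**

*(a) Every instance satisfying Conditions A–C with $d\ge2$ has an edge into $i$ with the following property. Any estimator with error probability at most $\delta$, both with and without that edge, needs*
$$n\ge\frac{\log(1/(2\delta))}{2\alpha_{\min}m}.$$

*(b) For all $d\ge1$ and $M\ge2$, there is a balanced family of single-source instances with $p=d(M+2)$ and $\chi=1$. On this family, every estimator has worst-case error probability at least $1/2$ when $n\le\frac12d\log M-1$.*

*(c) For every $\zeta>0$ and infinitely many $d$, there are two balanced instances, with source sets and with constants depending only on $\zeta$, such that error probability at most $\delta$ on both requires $n\ge\frac12d^{3/2-\zeta}\log(1/(2\delta))$.*

For $\delta\le1/(2p)$, the ratio of (5) to the bound in (a) is at most $C\chi^3k\alpha_{\min}/\varepsilon^2$, by (2). Theorem 2 is thus optimal up to a constant on *every* instance where $\chi$, $k\alpha_{\min}$ and $1/\varepsilon$ are bounded. Part (b) shows that the logarithm is needed even at constant error probability. Part (c) shows that $\chi$ cannot be removed from (5).

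## 7 Conclusions

Reweighting cascades reduces the cubic dependence in the theorem of DGSS to a linear one under weaker assumptions, and attains the optimal order on well-conditioned instances.

Several questions remain. The worst-case exponent of $d$ on balanced instances lies between $3/2$ and $2$, and we have not determined it. Our guarantee concerns the reweighted estimator rather than the original one. Finally, as in DGSS, the admissible penalties depend on unknown constants, so a data-driven choice would be useful.

## References

- Abrahao, Chierichetti, Kleinberg and Panconesi. Trace complexity of network inference. *KDD*, 2013.
- Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- Boucheron, Lugosi and Massart. *Concentration Inequalities*. Oxford, 2013.
- Bousquet and Elisseeff. Stability and generalization. *JMLR*, 2002.
- Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.
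- Daneshmand, Gomez-Rodriguez, Song and Schölkopf. Estimating diffusion network structures. *ICML*, 2014.
- Feldman and Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- Garsia. *Martingale Inequalities*. Benjamin, 1973.
- Gomez-Rodriguez, Balduzzi and Schölkopf. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.
- Gomez-Rodriguez, Song, Daneshmand and Schölkopf. Estimating diffusion networks. *JMLR*, 2016.
- Li, Scarlett, Ravikumar and Cevher. Sparsistency of $\ell_1$-regularized $M$-estimators. *AISTATS*, 2015.
- Loh and Wainwright. Support recovery without incoherence. *Ann. Statist.*, 2017.
- Netrapalli and Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.
- Park and Honorio. Information-theoretic lower bounds for recovery of diffusion network structures. *ISIT*, 2016.
- Pouget-Abadie and Horel. Inferring graphs from cascades: a sparse recovery framework. *ICML*, 2015.
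- Ravikumar, Wainwright and Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.
- Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery. *IEEE Trans. Inform. Theory*, 2009.
- Zhao and Yu. On model selection consistency of Lasso. *JMLR*, 2006.

## A Proof of Proposition 1

Put $b=\Sigma\Psi\le1/20$. An edge of rate $\alpha$ has delay at most $T$ with probability at most $\alpha\Psi$. Summing over paths that end at $j$, the probability that $j$ is infected without being the source is at most $N^{-1}\sum_{l\ge1}b^l\le2b/N$. The probability that $j$ is the source and infects some node is at most $b/N$. By (1),
$$\sum_{l\in S\setminus\{j\}}\mathcal Q^*_{jl}=\mathbb E\int_0^T\Phi_j(t)\sum_{l\in S\setminus\{j\}}X_l(t)\,dt\le\frac{\Psi}{\alpha_{\min}}\cdot\frac{3b}N\le\frac{0.15\,\Psi}{N\alpha_{\max}},$$
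because the integrand vanishes unless $j$ and another node are infected.

Now let $j\in S$ have total outgoing rate $\Sigma_j$. Given that $j$ is the source, its first transmission reaches $i$ within the window with probability $(\alpha_j^*/\Sigma_j)(1-e^{-\Sigma_j\Psi})\ge0.9\alpha_j^*\Psi$. In that case $X_j=1/\alpha^*_j$. Thus $Q_{jj}\ge0.9\Psi/(N\alpha_{\max})$.

So $Q$ is strictly diagonally dominant, and $\kappa\le N\alpha_{\max}/(0.75\Psi)$. It follows that $\|A_j\|_1\le0.15/0.75=1/5$. Finally, $\mathbb EX_j\le\mathbb EY_j\le1.1\Psi/N$, and (3) gives $\kappa m\le3\alpha_{\max}$. ∎

## B Proof of Lemma 4

Let $\eta=g\cdot X$ and $B_t=\int_0^t|g\cdot X(s)|h(s)\,ds$. This process is bounded, continuous and adapted. We use the classical argument of Garsia (1973). For integers $q\ge2$, (1) and Hölder's inequality give
$$\mathbb EB_T^q=q\,\mathbb E\int_0^TB_t^{q-1}\,dB_t\le q\,\mathbb E\big[B_T^{q-1}|\eta|\big]\le q\|B_T\|_q^{q-1}\|\eta\|_q.$$
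Since $|g\cdot Y^\circ|\le B_T$ and $q^q\le e^qq!$, both $g\cdot Y^\circ$ and $\eta$ have $q$-th absolute moment at most $e^qq!\,w^2L(wL)^{q-2}$. They have the same mean, by (1).

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states the following. If $\mathbb E|Z|^q\le\frac{q!}2\sigma^2b^{q-2}$ for all $q\ge2$, then an average of $n$ independent copies is within $\sigma\sqrt{2\tau/n}+b\tau/n$ of $\mathbb EZ$, except with probability $2e^{-\tau}$.

Take $\sigma^2=2e^2w^2L$ and $b=ewL$. Each of our two averages is then within $2ew\rho+ew\rho^2\le9w\rho$ of the common mean. ∎

## C Proof of Lemma 5

The argument adapts the stability method of Feldman and Vondrák (2018), in an exchangeable-pair form (cf. Chatterjee, 2007), so as to retain the factor $\mathbb E|\eta|$. Write $\|e\|_Q^2=e^\top Qe$. Primes denote quantities computed after cascade 1 is replaced by an independent copy. This replacement leaves $\bar Y$ unchanged, which is why we split the sample.

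*A good event.* Let $\mathcal G$ be the event that
$$\tfrac14Q\preceq\frac1n\sum_{c=2}^nX^c_SX_S^{c\top}\preceq2Q,\qquad\frac1n\sum_{c=2}^n(\eta^c)^2\le2w^2L.$$
We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has mean $\nu I$, then its eigenvalues lie in $[\nu/2,2\nu]$, except with probability $2de^{-\nu/(8b)}$.

Apply this after conjugating by $Q^{-1/2}$, with $b=L/n$ and $\nu=1-1/n$. The scalar Chernoff bound shows that the second inequality fails with probability at most $e^{-n/(3L)}$. Since $n/L=\tau/\rho^2$ and $d\le e^\tau$, (6) gives
$$\mathbb P(\mathcal G^c)\le3de^{-n/(16L)}\le e^{-2\tau}\frac L{4n}.\tag{8}$$

*Stability.* Suppose that $\vartheta$ and $\vartheta'$ minimize convex functions $J$ and $J'$ on a common convex set, and that $\nabla^2J\succeq Q/5$ there. Adding the two first-order optimality inequalities gives
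$$\|\vartheta-\vartheta'\|_Q\le5\|\nabla J(\vartheta')-\nabla J'(\vartheta')\|_{Q^{-1}}.$$
On $\mathcal G$, the objectives defining $u$ and $v$ both satisfy this Hessian bound.

For $u$, the gradients differ only in the term from cascade 1, by at most $3\sqrt L/n$. Hence $\|u-u'\|_Q\le15\sqrt L/n$.

For $v$, cascade 1 contributes at most $3r\sqrt L/n$. The function $(1+x)^{-2}$ is $3$-Lipschitz on $[-0.1,0.1]$, so by Cauchy–Schwarz the other cascades contribute at most $6r\|u-u'\|_Q$. In both cases of the lemma, therefore,
$$\|\vartheta-\vartheta'\|_Q\le500\sqrt L/n\quad\text{on }\mathcal G.$$

Let $G=(\mathbb E_n-\mathbb E)[\eta X_S]\cdot\vartheta$. Separating cascade 1 and applying Cauchy–Schwarz again, on $\mathcal G$ we have
$$|G-G'|\le3w\sqrt L\,\|\vartheta-\vartheta'\|_Q+2wL/n\le D:=1502\,wL/n.$$

*Concentration.* Set $\Delta=C(\mu\rho^2+\rho\sqrt{s\mu w})$ and $f(g)=\exp(\tau\min\{g/\Delta,2\})$. For large $C$, we have $\tau D=1502w\rho^2\le\Delta$. Thus, on $\mathcal G$,
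$$f(G)\le3f(G'),\qquad|f(G)-f(G')|\le2(\tau D/\Delta)f(G').$$

Let $V=\eta^1X_S^1-\mathbb E[\eta X_S]$. By symmetry, $\mathbb E[Gf(G)]=\mathbb E[(V\cdot\vartheta)f(G)]$. By independence, $\mathbb E[(V\cdot\vartheta')f(G')]=0$. On $\mathcal G$, the two integrands differ by at most
$$(|\eta^1|+\mu)\Big(\frac{1500L}n+\frac{2s\tau D}\Delta\Big)f(G').$$
Off $\mathcal G$, they differ by at most $2(|\eta^1|+\mu)e^{2\tau}$. Now $\eta^1$ is independent of $G'$ and $\mathcal G$, and $G'$ has the law of $G$. By (8) and the choice of $\Delta$,
$$\mathbb E[Gf(G)]\le2\mu\Big(\frac{1500L}n+\frac{2s\tau D}\Delta\Big)\mathbb Ef(G)+\frac{\mu L}n\le\Delta\,\mathbb Ef(G)+\Delta.$$

The function $(g-\Delta)f(g)$ is at least $-\Delta e^\tau$ everywhere, and at least $\Delta e^{2\tau}$ for $g\ge2\Delta$. Hence
$$\mathbb P(G\ge2\Delta)\le e^{-2\tau}(1+e^\tau)\le2e^{-\tau}.$$
Replacing $\eta$ by $-\eta$ bounds the other tail. ∎

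## D Proof of Lemma 6

Apply Lemmas 4 and 5 to the coordinates of $Q^{-1}X_S$ and to the variables $R_j$, $j\notin S$. Also require the matrix bound in $\mathcal G$, and $\mathbb E_n|R_j|\le2m$ for all $j$. Each of these last inequalities fails with probability at most $e^{-nm/(3k)}\le e^{-n/(3L)}\le e^{-\tau}$. The total failure probability is at most $14pe^{-\tau}<\delta$.

*The box constraints have zero multipliers.* Suppose that $\vartheta$ minimizes $J$ on $\{\|\vartheta\|_\infty\le b\}$, and that $\nabla J(\vartheta)=Q(\vartheta-\xi)$ with $\|\xi\|_\infty<b$. The vector $\nu=-\nabla J(\vartheta)$ is normal to the box, so $\nu\cdot\vartheta=b\|\nu\|_1$. Therefore
$$0\ge-\nu^\top Q^{-1}\nu=\nu\cdot(\vartheta-\xi)\ge(b-\|\xi\|_\infty)\|\nu\|_1,$$
and $\nu=0$.

Let $E=\mathbb E_nX_SX_S^\top-Q$. For $u$, we have
$$\xi=-Q^{-1}\Big(W_S+Eu-\mathbb E_n\frac{X_Sx^2}{1+x}\Big).$$
Bound the three terms by Lemma 4, Lemma 5 and $|x|\le20\rho$, respectively. Using $\kappa m\le\chi/k$ and (6),
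$$\|\xi\|_\infty\le\big(18+C\sqrt{\chi\rho}+C\chi\rho\big)\frac\rho k<\frac{20\rho}k.$$
For $v$, we have
$$\xi=Q^{-1}\Big(\lambda\mathbf 1-Ev-\mathbb E_n\big[X_Sy\,((1+x)^{-2}-1)\big]\Big).$$
Lemma 5, $|y|\le r$ and $|(1+x)^{-2}-1|\le60\rho$ give
$$\|\xi\|_\infty\le\kappa\lambda+Cr\kappa m\rho\le\kappa\lambda(1+2C\chi\rho)<2\kappa\lambda.$$
Both gradients thus vanish:
$$W_S+\mathbb E_n\frac{X_Sx}{1+x}=0,\qquad\mathbb E_n\frac{X_Sy}{(1+x)^2}=\lambda\mathbf 1.\tag{9}$$

*Optimality of the witness.* By (7), on active cascades,
$$\frac{1-l^2\tilde z^2}{X\cdot\tilde\beta^l}=\frac{1+l\tilde z}{1+x}=1-\frac x{1+x}+\frac{ly}{(1+x)^2}.$$
Consequently,
$$\nabla F_l(\tilde\beta^l;\tilde z)=(\bar Y-\bar Y^\circ)+W+\mathbb E_n\frac{Xx}{1+x}-l\,\mathbb E_n\frac{Xy}{(1+x)^2}+l\lambda\mathbf 1.$$
This vanishes on $S$, by (9). For $j\notin S$, subtract $A_j\cdot\nabla_SF_l=0$, and use $\bar Y\ge\bar Y^\circ$ and Condition B:
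$$\nabla_jF_l\ge l\varepsilon\lambda+(W_j-A_j\cdot W_S)+\mathbb E_n\frac{R_jx}{1+x}-l\,\mathbb E_n\frac{R_jy}{(1+x)^2}.$$

Each of the last three terms is at most $Cm\rho$ in absolute value:

- The first is bounded by Lemma 4.
- The second is bounded using $|x|\le20\rho$ and $\mathbb E_n|R_j|\le2m$.
- For the third, $\mathbb E[R_jX_S]=0$ and Lemma 5 give $|\mathbb E_nR_jy|\le Crm\rho$. The denominator changes this by at most $120rm\rho$.

By (6), $\nabla_jF_l\ge\varepsilon\lambda/2$. ∎

## E Proof of Lemma 7

Fix $l$. Write $\tilde\omega_c=1-l^2\tilde z_c^2$ and $e_c=l^2(\tilde z_c^2-z_c^2)$, so that $\tilde\omega_c\ge7/8$ and $|e_c|\le1/8$. Adding the first-order optimality inequalities for $\beta^l$ and $\tilde\beta^l$ gives
$$\sum_{c\in\mathcal A}\frac{\tilde\omega_c(q_c-1)^2-e_c(q_c-1)}{q_c}\le0.$$
Each summand is at least $s_c^2/4-e_c^2$:

- If $|q_c-1|<1/2$, the numerator is at least $\frac38s_c^2-\frac12e_c^2$, and $q_c\in(\frac12,\frac32)$.
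- Otherwise $|q_c-1|/q_c\ge\frac13$, and the summand is at least $\frac13(\frac7{16}-\frac18)>\frac1{16}$.

Hence $\|s^l\|_2\le2\|e\|_2\le\frac{4l^2}{199}\|z-\tilde z\|_2$.

Let $\tilde\theta_c=(1-2\tilde z_c)/(1-\tilde z_c)$. This lies in the clipping interval, and step 3 maps it to $\tilde z_c$. By (7), the unclipped ratio in step 2 is $\tilde\theta_cq_c^2/q_c^1$, where the superscripts are the index $l$. It follows that
$$|\theta_c-\tilde\theta_c|\le3(s_c^1+s_c^2).$$
Indeed, if both $s_c^l<1/2$, this follows from $q_c^1>1/2$. Otherwise it follows from the clipping.

The map in step 3 is $1.02$-Lipschitz on the clipping interval. The contraction factor is therefore at most $1.02\cdot3\cdot20/199<1/2$. ∎

## F Proof of Theorem 8

Suppose that two instances with different parent sets can be coupled so that one cascade differs with probability at most $\pi\le1/2$. The two error probabilities of any estimator then sum to at least $(1-\pi)^n\ge e^{-2\pi n}$. Error at most $\delta$ on both requires
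$$n\ge\frac{\log(1/(2\delta))}{2\pi}.\tag{10}$$

**(a)** Parent $j$ is the node that infects $i$ within the window with probability $\pi_j=\alpha_j^*\mathbb EY_j=\alpha_j^*\mathbb EX_j$. Outside this event, deleting $j\to i$ leaves the cascade unchanged. Since $\min_j\pi_j\le\min\{1/d,\alpha_{\min}m\}$, (10) applies.

The remaining two constructions use exponential delays of rate one and $T=1$.

**(b)** We use Fano's method, as do Park and Honorio (2016). Form $d$ groups, each with two hubs and $M$ leaves. Each hub points to all leaves of its group, and one unknown leaf $j_g$ of each group $g$ points to $i$. The source is a uniformly chosen hub.

Then $X_{j_g}$ is the indicator that group $g$ is chosen and the cascade is active, so $Q=(1-2/e)I/d$. For any other node $j$ of group $g$, the only nonzero entry of $A_j$ is $\mathbb P(t_j<t_i\mid X_{j_g}=1)$. This equals $1/2$ for a hub and is at most $1-1/e$ for a leaf. Thus $\varepsilon=1/e$, $k=a=1$, $m=C_{\min}$ and $\chi=1$.

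Compare the uncensored cascade with a reference law in which $t_i$ is an independent exponential variable of rate one. The log-likelihood ratio is $t_{j_g}$ for the chosen group $g$, and it has mean one. Censoring cannot increase divergence, so $n$ cascades carry at most $n$ nats about a uniformly chosen parent set. Fano's inequality bounds the error below by $1-(n+\log2)/(d\log M)$.

**(c)** Fix an integer $D\ge6$ with $1/(2\log_2D)\le\zeta$. Index the parents by a complete $D^2$-ary tree with root $o$ and even depth $H\ge2$, so that $d\le2D^{2H}$. The only network edges go from the parents to $i$.

*The source distribution.* Split the children of each internal tree node into $D$ groups of size $D$. A *block* is an internal node together with one of its groups. For a node at level $l$, put
$$b_l=(-D/2)^{H-l},\qquad\sigma_l=\frac D{b_l}+D\,\mathbb 1\{l<H\}-\frac D2\,\mathbb 1\{l>0\}\in[1,2D].$$
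Let $\gamma=1/(4D^2d)$. Give each block the mass $\nu=\gamma(D+1)^2$, and each singleton at level $l$ the mass $\nu=\gamma\sigma_l$. Choose $U$ as the source set with probability $\nu(U)/(1-e^{-|U|})$. These probabilities sum to less than one. With the remaining probability, let $i$ be the source. Then
$$Q=\gamma\Big(\operatorname{diag}(\sigma)+\sum_{\text{blocks }U}\mathbf 1_U\mathbf 1_U^\top\Big).$$
All eigenvalues and row sums of $Q$ are $\Theta_D(1/d)$. The entries of $b$ on a block whose top node is at level $l$ sum to $-b_l$. This gives $Qb=\gamma D\mathbf 1$, and hence
$$B:=(Q^{-1}\mathbf 1)_o=4Dd\,(D/2)^H\ge d^{3/2-\zeta}.$$

*A twin of the root.* Add an isolated node $o'$. Make it a source exactly when $o$ is, except on a portion of the cascades with $U=\{o\}$ that has $\nu$-mass $1/(2B)\le\gamma\sigma_0$. Let $I$ indicate an active cascade of this exceptional kind. Then
$$X_{o'}=X_o-I,\qquad A_{o'}=e_o-\frac{Q^{-1}e_o}{2B},\qquad R_{o'}=\frac{(Q^{-1}X_S)_o}{2B}-I.$$
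Thus $A_{o'}\cdot\mathbf 1=1/2$ and $|R_{o'}|\le1+1/(2B\gamma)\le2$. Conditions A–C hold with $\varepsilon=1/2$ and $k=2$.

*Balance.* Let $J$ be the diagonal matrix with entry $(-1)^l$ at level $l$. On vectors that are constant on levels, $JQJ$ acts as a tridiagonal matrix with nonpositive off-diagonal entries. It maps the positive vector $|b|-\frac12\mathbf 1$ to the vector with entries
$$\gamma\Big[(-1)^lD+\tfrac12\big((D^2-D)\mathbb 1\{l<H\}-(D-1)\mathbb 1\{l>0\}-\sigma_l\big)\Big]\ge\gamma.$$
This tridiagonal matrix is therefore an $M$-matrix and has a nonnegative inverse. It follows that
$$\|Q^{-1}e_o\|_1=\big((JQJ)^{-1}\mathbf 1\big)_o\le b_0/\gamma=DB.$$
Since $\mathbb EX_S=Q\mathbf 1$, we obtain $\mathbb E|R_{o'}|=O_D(1/d)$, so the instance is balanced.

*Indistinguishability.* Exchanging the names $o$ and $o'$ gives a second instance with a different parent set. The two can be coupled to differ only on exceptional cascades, which have probability $1/(2B(1-e^{-1}))\le1/B$. Now (10) proves the claim. ∎
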